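# Sharp Path-Integral Stability Certificates for Drifting MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a discounted Markov decision process (MDP) drifts, a learner must follow a moving optimal action-value function $Q^\star_\tau$. Zhang, Imani and Lan bound this motion by $H^2\,\mathrm{PL}+H^3\,\mathrm{Curv}+\Phi$. Here $H=(1-\gamma)^{-1}$, $\mathrm{PL}$ and $\mathrm{Curv}$ are the length and curvature of the path of MDPs, and $\Phi$ penalizes action switches. Known perturbation bounds give $H\,\mathrm{PL}$. We show that the worst-case total distance traveled by $Q^\star_\tau$ is, up to absolute constants,

$$\min\big\{H\,\mathrm{PL},\ \ H^{3/2}+H^{5/4}\sqrt{\mathrm{Curv}}\big\}.$$

Curvature therefore caps the motion, however long the path is and however often the optimal action changes. We prove matching upper and lower bounds for every order of smoothness and every bound on the span of the optimal value. For straight paths we find the exact asymptotic worst case, $(\pi/\sqrt8)H^{3/2}$. The results give gap-free feasible tubes and smaller tracking and dynamic-regret bounds.

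## 1 Introduction

An agent in a changing environment has a moving target, the optimal action-value function of the current MDP. Tracking analyses charge the agent for each displacement of this target. Their guarantees thus depend on the *total length* of the curve $\tau\mapsto Q^\star_\tau$ in the supremum norm, which we denote by $\mathrm{Len}$.

Zhang, Imani and Lan (2026) describe the environment by a smooth path of MDPs. Their main theorem states that, on any interval $[\tau_0,\tau_1]$,

$$\|Q^\star_{\tau_1}-Q^\star_{\tau_0}\|_\infty\le H^2\,\mathrm{PL}+H^3\,\mathrm{Curv}+\Phi . \tag{1}$$

Their regret analysis sums (1) over consecutive intervals, and so uses it as a bound on $\mathrm{Len}$. One improvement is already available. Summing a standard two-model perturbation bound, such as Theorem 2.4 of Zhou, Song and Yüksel (2024), gives

$$\mathrm{Len}\le H\,\mathrm{PL}. \tag{2}$$

Bound (2) cannot be improved using $\mathrm{PL}$ alone, and it leaves no role for curvature. We ask: *given both the length and the curvature of a path, how far can the optimal fixed point travel?*

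The answer comes from positivity. A nonnegative quantity with small acceleration cannot move quickly while it is near zero. Applied to the tails of the next-state value, this shows that a Bellman backup can drift quickly only if that value has large variance or the path bends sharply. The Bellman equation, in turn, limits the variance that a trajectory can accumulate.

We make four contributions, with rewards normalized to $[0,1]$.

- **A saturating certificate.** We prove $\mathrm{Len}\lesssim H^{3/2}+H^{5/4}\sqrt{\mathrm{Curv}}$, with explicit constants and a local version for displacements. No action gap is assumed (Theorem 5.5).
- **All orders and spans.** If optimal values have span at most $B$ and the $k$-th derivative of the path has total size $D_k$, then $\mathrm{Len}\lesssim_k H\big(\sqrt B+B^{(k-1)/(2k)}D_k^{1/k}\big)$.
- **Matching lower bounds.** Combined with (2), these bounds are optimal up to constants for every discount, span and list of derivative budgets (Theorem 6.1).
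- **An exact constant.** For linear interpolation between two finite MDPs, the worst-case length is $(\pi/\sqrt8+o(1))H^{3/2}$ (Theorem 6.2).

## 2 Related Work

**Two-model perturbation bounds.** Optimal values are Lipschitz in the model, both in total variation (Kearns and Singh, 2002; Csáji and Monostori, 2008) and in Wasserstein distance (Müller, 1997; Zhou et al., 2024). Lobel and Parr (2024) give the tight total-variation bound for two models. Summed over a fine partition of a straight path, it gives order $H^2$ in the worst case. We show that the true order is $H^{3/2}$.

**Variance-aware sensitivity.** Total-variance arguments (Sobel, 1982; Lattimore and Hutter, 2012; Azar et al., 2013) save a factor $\sqrt H$ in sample-complexity analyses. Zurek and Chen (2024, 2026) give span-based versions. These arguments combine with Hellinger or KL control of the model error, as in Al Marjani and Proutiere (2021), and for straight paths that route also gives the order $H^{3/2}$. It does not extend directly to our setting, because Wasserstein budgets do not control Hellinger length. Mass can oscillate many times between two nearby states at almost no cost in $\mathrm{PL}$ or $\mathrm{Curv}$.

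**Parameterized MDPs.** Kern et al. (2020) differentiate optimal values in the transition kernel, and Feinberg and He (2026) bound derivatives in the discount factor. Zhang et al. (2026) is the closest work, and we take the path model, $\mathrm{PL}$ and $\mathrm{Curv}$ from it.

**Our approach.** We prove inequalities that bound the speed of an expectation by a standard deviation and a higher Wasserstein derivative. They draw on Glaeser's (1963) inequality for nonnegative functions, Scarf's (1958) mean–variance bound, and Landau–Kolmogorov interpolation. Lemmas 5.1 and 5.2 adapt standard arguments. The new results are Lemmas 5.3 and 5.4 and the three theorems, apart from the known branch (2).

## 3 Preliminaries

Let $(\mathcal S,d)$ be a Polish metric space and $\mathcal A$ a finite set. Fix $\gamma\in(0,1)$ and put $H=(1-\gamma)^{-1}$. A path of MDPs consists of Borel rewards $r_\tau:\mathcal S\times\mathcal A\to[0,1]$ and transition kernels $P_\tau$, for $\tau\in[0,1]$. Other bounded reward ranges reduce to this one by shifting and scaling.

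For bounded Borel $f:\mathcal S\to\mathbb R$, define the following functions of $(s,a)$:

$$P_\tau f=\int f\,dP_\tau(\cdot\mid s,a),\qquad T_\tau f=r_\tau+\gamma P_\tau f,\qquad \sigma_\tau(f)=\sqrt{P_\tau f^2-(P_\tau f)^2}.$$

The optimal values satisfy $Q^\star_\tau=T_\tau V^\star_\tau$ and $V^\star_\tau=\max_aQ^\star_\tau(\cdot,a)\in[0,H]$.

For a deterministic policy $\mu$, the resolvent is

$$\mathcal R^\mu_\tau g(s,a)=\mathbb E\sum_{t\ge0}\gamma^tg(s_t,a_t).$$

Here $(s_0,a_0)=(s,a)$, transitions follow $P_\tau$, and $a_t=\mu(s_t)$ for $t\ge1$. The resolvent is monotone and $\mathcal R^\mu_\tau1=H$.

For a signed measure $\xi$ of total mass zero, let $\|\xi\|_{W_1^*}$ be the supremum of $|\int f\,d\xi|$ over bounded $1$-Lipschitz $f$. This is the norm used in the proofs of Zhang et al. Their definition also requires $\|f\|_\infty\le1$, which makes no difference when $\operatorname{diam}\mathcal S\le2$. Our lower-bound examples have diameter at most $1$.

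**Assumption 3.1 (Lipschitz scale).** There is $L_s>0$ with $\|V^\star_\tau\|_{\rm Lip}\le L_s$ for all $\tau$.

This is the assumption of Zhang et al., and it is in force throughout. For finite MDPs it always holds with the discrete metric and $L_s=H$. We call $f$ *admissible* if it is bounded and $\|f\|_{\rm Lip}\le L_s$.

We also fix $B\in[1,H]$ with $\sup V^\star_\tau-\inf V^\star_\tau\le B$ for all $\tau$. This is no restriction, since $B=H$ is always valid.

## 4 Measuring Paths and Their Fixed Points

**Definition 4.1 (Derivative budgets).** A path has *order $k$* if, for $1\le j\le k$, there are functions $\partial_\tau^jr_\tau$ and zero-mass signed measures $\partial_\tau^jP_\tau(\cdot\mid s,a)$ with two properties.

1. For each $(s,a)$ and bounded Lipschitz $f$, the maps $\tau\mapsto\partial_\tau^{j-1}r_\tau$ and $\tau\mapsto\partial_\tau^{j-1}P_\tau f$ are absolutely continuous, with derivatives $\partial_\tau^jr_\tau$ and $\partial_\tau^jP_\tau f$.
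2. The following density is integrable:

$$\kappa_j(\tau)=\|\partial_\tau^jr_\tau\|_\infty+L_s\sup_{s,a}\|\partial_\tau^jP_\tau(\cdot\mid s,a)\|_{W_1^*}.$$

For an interval $I$, put $D_j(I)=\int_I\kappa_j$. In particular, $\mathrm{PL}=D_1$ and $\mathrm{Curv}=D_2$.

For every admissible $f$ and every $(s,a)$, the definition gives

$$|\partial_\tau^jr_\tau|+|\partial_\tau^jP_\tau f|\le\kappa_j(\tau). \tag{3}$$

**Definition 4.2 (Value length).** Let

$$\mathrm{Len}(I)=\sup\sum_i\|Q^\star_{t_{i+1}}-Q^\star_{t_i}\|_\infty,$$

where the supremum is over finite increasing sequences in $I$.

Length is additive over adjacent intervals and dominates displacement. We omit $I$ when $I=[0,1]$.

**Definition 4.3 (Endpoint weight).** For $I=[u,v]$ and $u<\tau<v$, let $w_I(\tau)=\big((\tau-u)(v-\tau)\big)^{-1/2}$.

This is the weight in Bernstein's inequality for polynomials. It satisfies $w_I\ge2/|I|$ and $\int_Iw_I=\pi$.

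## 5 Bounding the Motion of Optimal Bellman Fixed Points

We first reduce the motion of $Q^\star_\tau$ to that of a single backup. We then bound the speed of a backup and integrate. All proofs are in Appendix A.

**Lemma 5.1 (Comparison across switches).** Let the path have order $1$ and fix $\tau,\tau'$, in either order. Let $\eta$ be the value of $\mathrm{PL}$ on the interval between them. Put $f=V^\star_{\tau'}$ and let $\mu$ be greedy for $Q^\star_{\tau'}$. Then

$$Q^\star_{\tau'}-Q^\star_\tau\le\mathcal R^\mu_\tau(T_{\tau'}f-T_\tau f)\le H\eta, \tag{4}$$

$$f(s)-\gamma P_\tau f(s,\mu(s))\in[-\eta,1+\eta]\quad\text{for all }s. \tag{5}$$

The lemma allows ties between actions, so no kink penalty arises. Inequality (4) already implies (2).

**Lemma 5.2 (Total variance).** In the setting of Lemma 5.1, $\mathcal R^\mu_\tau\sigma_\tau(f)\le H\sqrt{B(1+\eta)}$.

A single standard deviation can be of order $B$, but its discounted average along a trajectory is at most of order $\sqrt B$.

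**Lemma 5.3 (Second-order speed limit).** Let the path have order $2$. For admissible $f$ and $\tau$ in the interior of $I$,

$$|\partial_\tau T_\tau f|\le w_I(\tau)\big(\sigma_\tau(f)+\tfrac12\big)+\mathrm{Curv}(I).$$

**Lemma 5.4 (Higher-order speed limit).** Let the path have order $k\ge3$. There is $A_k$, depending only on $k$, such that for admissible $f$ and $\tau$ in the interior of $I$,

$$|\partial_\tau T_\tau f|\le A_k\,w_I(\tau)\big(\sigma_\tau(f)+1+|I|^{k-1}D_k(I)\big).$$

Neither right-hand side involves the first derivative of the path.

**Theorem 5.5 (Saturating path-integral bound).** Let the path have order $k\ge2$, let $I\subseteq[0,1]$ be a closed interval, and put $\Lambda=\sqrt B+\frac12$.

**(a)** For every $J=[\tau_0,\tau_1]\subseteq I$,

$$\|Q^\star_{\tau_1}-Q^\star_{\tau_0}\|_\infty\le\mathrm{Len}(J)\le H\min\Big\{\mathrm{PL}(J),\ \int_J\big(\Lambda w_I(\tau)+\mathrm{Curv}(I)\big)\,d\tau\Big\}.$$

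**(b)** On the whole interval,

$$\mathrm{Len}(I)\le H\min\Big\{\mathrm{PL}(I),\ \pi\Lambda+2\sqrt{\pi\Lambda\,|I|\,\mathrm{Curv}(I)}\Big\}.$$

**(c)** With $C_k$ depending only on $k$,

$$\mathrm{Len}(I)\le C_kH\Big(\sqrt B+B^{\frac{k-1}{2k}}\big(|I|^{k-1}D_k(I)\big)^{1/k}\Big).$$

Taking $B=H$ in (b) gives the upper bound in the abstract. It never exceeds (1) or (2). It is of smaller order than (2) whenever $\mathrm{PL}\gg\sqrt B+B^{1/4}\sqrt{\mathrm{Curv}}$.

A single displacement is always at most $H$, so the gain in (b) and (c) concerns accumulated motion. Part (a) also improves the bound on single displacements over short intervals.

## 6 Extremal Homotopy Paths

**Theorem 6.1 (Optimality in all parameters).** Fix $\gamma\in(0,1)$, $B\in[1,H]$, $m\ge2$ and $b_1,\dots,b_m\ge0$. Put

$$\Psi=H\min\Big\{b_1,\ \sqrt B+\min_{2\le k\le m}B^{\frac{k-1}{2k}}\,b_k^{1/k}\Big\}.$$

Over all paths of order $m$ with span bound $B$ and $D_k\le b_k$ for $1\le k\le m$,

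$$\frac{\Psi}{600}\le\sup\mathrm{Len}\le C'_m\Psi,$$

where $C'_m$ depends only on $m$. The lower bound is attained by the variation of the value at one fixed state of a finite MDP with one action.

The hard examples have no action switches. Allowing switches thus changes the worst case by at most a constant factor.

Call a path *straight* if $r_\tau=(1-\tau)r_0+\tau r_1$ and $P_\tau=(1-\tau)P_0+\tau P_1$.

**Theorem 6.2 (Exact constant for straight paths).** Let $\mathsf L(\gamma)$ be the supremum of $\mathrm{Len}$ over straight paths of finite MDPs with discount $\gamma$. Then

$$\lim_{\gamma\to1}(1-\gamma)^{3/2}\,\mathsf L(\gamma)=\frac{\pi}{\sqrt8}.$$

## 7 Feasible Tubes and Tracking on Stochastic Paths

**Corollary 7.1 (Model-independent tubes).** Let $\varepsilon>0$, $n=\lceil\pi\Lambda H/\varepsilon\rceil$ and $t_i=\sin^2(\pi i/(2n))$ for $0\le i\le n$. On every straight path, $\|Q^\star_\tau-Q^\star_{t_i}\|_\infty\le\varepsilon$ for all $\tau\in[t_i,t_{i+1}]$.

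One grid of $O(1+H^{3/2}/\varepsilon)$ points therefore serves all pairs of finite MDPs.

Now let $\tau_1\le\dots\le\tau_T$ be a possibly random schedule. A solver maintains $Q_t$ and plays its greedy policy $\mu_t$. Put $e_t=\mathbb E\|Q_t-Q^\star_{\tau_t}\|_\infty$. For an initial distribution $d_0$, let

$$\mathrm{DynReg}(T)=\sum_{t\le T}\langle d_0,V^\star_{\tau_t}-V^{\mu_t}_{\tau_t}\rangle.$$

We use the contraction model of Zhang et al. in expectation, with noise and bias combined into $\zeta_t\ge0$.

**Corollary 7.2 (Tracking and dynamic regret).** Suppose $\mathbb E\|Q_{t+1}-Q^\star_{\tau_t}\|_\infty\le\rho e_t+\zeta_t$ for some $\rho\in[0,1)$. Let $\Gamma$ be any of the upper bounds on $\mathrm{Len}$ in Theorem 5.5. Then

$$\sum_{t\le T}e_t\le\frac{e_1+\Gamma+\sum_{t<T}\zeta_t}{1-\rho},\qquad \mathbb E\,\mathrm{DynReg}(T)\le2H\sum_{t\le T}e_t.$$

For the exact solver $Q_{t+1}=Q^\star_{\tau_t}$, the sum $\sum_{t\ge2}e_t$ approaches $\mathrm{Len}$ on fine schedules. By Theorem 6.1, the geometric term of the tracking bound has the optimal order.

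## 8 Conclusion

We determined, up to constants, how far the optimal Bellman fixed point can travel under given length, curvature and higher-order budgets. The motion grows with path length until it reaches a cap set by smoothness and span, and action gaps play no role. The optimality statements are worst cases over state spaces and metrics, so a particular state space may admit smaller bounds. We do not claim that the regret bound is minimax optimal.

## A Proofs

### A.1 Proof of Lemma 5.1

Put $\Delta=T_{\tau'}f-T_\tau f$. Since $f$ is admissible, (3) gives $|\Delta|\le\eta$. The Bellman equations give

$$Q^\star_{\tau'}-Q^\star_\tau=\Delta+\gamma P_\tau(V^\star_{\tau'}-V^\star_\tau).$$

By the choice of $\mu$,

$$V^\star_{\tau'}(s)-V^\star_\tau(s)\le(Q^\star_{\tau'}-Q^\star_\tau)(s,\mu(s)).$$

Iterating these two relations proves (4), because the remainder after $n$ steps is at most $\gamma^nH$.

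Finally, $f(s)=T_{\tau'}f(s,\mu(s))$. The quantity in (5) therefore equals $(r_\tau+\Delta)(s,\mu(s))$, which lies in $[-\eta,1+\eta]$. ∎

### A.2 Proof of Lemma 5.2

Let $c=\frac12(\sup f+\inf f)\in[0,H]$. Along the chain defining $\mathcal R^\mu_\tau$, put

$$X_t=f(s_t)-c,\qquad m_t=P_\tau f(s_t,a_t)-c.$$

Both lie in $[-B/2,B/2]$. For $t\ge1$, (5) and $(1-\gamma)c\in[0,1]$ give $|X_t-\gamma m_t|\le1+\eta$. Hence

$$X_t^2-\gamma m_t^2\le(X_t-\gamma m_t)(X_t+\gamma m_t)\le B(1+\eta).$$

Regrouping an absolutely convergent series,

$$\mathcal R^\mu_\tau\big(\sigma_\tau(f)^2\big)=\sum_{t\ge0}\gamma^t\,\mathbb E(X_{t+1}^2-m_t^2)=-m_0^2+\sum_{t\ge1}\gamma^{t-1}\mathbb E(X_t^2-\gamma m_t^2)\le HB(1+\eta).$$

Cauchy–Schwarz and $\mathcal R^\mu_\tau1=H$ finish the proof. ∎

### A.3 Proof of Lemma 5.3

Fix $(s,a)$. Write $I=[u,v]$, $x=\tau-u$, $y=v-\tau$ and $\sigma=\sigma_\tau(f)$. For a constant $c$, define

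$$p_+(t)=P_t(f-c)_+,\qquad p_-(t)=P_t(c-f)_+ .$$

Both test functions are nonnegative and admissible. Taylor's formula gives

$$0\le p_+(u)\le p_+(\tau)-xp_+'(\tau)+x\int_u^\tau|p_+''|,$$

$$0\le p_-(v)\le p_-(\tau)+yp_-'(\tau)+y\int_\tau^v|p_-''|.$$

Since $P_tf=c+p_+(t)-p_-(t)$, it follows that

$$\partial_\tau P_\tau f\le\frac{p_+(\tau)}x+\frac{p_-(\tau)}y+\int_u^\tau|p_+''|+\int_\tau^v|p_-''|. \tag{6}$$

Let $z=P_\tau f-c$. Cauchy–Schwarz gives Scarf's bound

$$p_\pm(\tau)=\tfrac12\big(P_\tau|f-c|\pm z\big)\le\tfrac12\big(\sqrt{\sigma^2+z^2}\pm z\big).$$

Choose $c$ so that $z=\sigma(x-y)/(2\sqrt{xy})$. Then $\sqrt{\sigma^2+z^2}=\sigma(x+y)/(2\sqrt{xy})$. Each of the first two terms in (6) is thus at most $\sigma/(2\sqrt{xy})$, and their sum is at most $\sigma w_I(\tau)$.

Rewards lie in $[0,1]$, so $|\partial_tr_t|\le1/|I|$ at some $t\in I$, by the mean value theorem. Therefore

$$|\partial_\tau r_\tau|\le\tfrac12w_I(\tau)+\int_I|\partial_t^2r_t|\,dt.$$

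By (3), this integral and the two in (6) sum to at most $\mathrm{Curv}(I)$. Repeating the argument with $-f$ gives the claimed bound for $|\partial_\tau r_\tau|+|\partial_\tau P_\tau f|$, and hence for $|\partial_\tau T_\tau f|$. ∎

### A.4 Proof of Lemma 5.4

An affine change of parameter maps $I$ to $[0,1]$. It multiplies both $\partial_\tau T_\tau f$ and $w_I$ by $|I|$, and turns $D_k(I)$ into $E=|I|^{k-1}D_k(I)$. So assume $I=[0,1]$, and write $w=w_I(\tau)$.

*Two scalar inequalities.* Let $p^{(k-1)}$ be absolutely continuous on $[0,1]$. Then

$$M(p):=\max\{\|p'\|_\infty,\|p''\|_\infty\}\le c_k\big(\|p\|_{L^1}+\|p^{(k)}\|_{L^1}\big). \tag{7}$$

To see this, subtract the Taylor polynomial of degree $k-1$ at $0$. Since $k\ge3$, the remainder and its first two derivatives are bounded by $\|p^{(k)}\|_{L^1}$. The polynomial then has $L^1$ norm at most $\|p\|_{L^1}+\|p^{(k)}\|_{L^1}$. Equivalence of norms on polynomials of degree below $k$ gives (7).

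If also $p\ge0$, then

$$p'(\tau)^2\le2w^2M(p)\,p(\tau). \tag{8}$$

This is trivial if $M=M(p)$ is zero. Otherwise put $\delta=\tau(1-\tau)=w^{-2}$ and $h=\delta|p'(\tau)|/M\le\delta$. A step of size $h$ from $\tau$ in the direction of descent stays in $[0,1]$. Hence

$$0\le p(\tau)-h|p'(\tau)|+\tfrac12Mh^2\le p(\tau)-\frac{\delta\,p'(\tau)^2}{2M},$$

which is (8).

*Rounding to a dyadic grid.* Fix $(s,a)$ and put

$$\lambda=\sigma_\tau(f)+1+E,\qquad X=f-P_\tau f(s,a).$$

Take nodes $x_0=0$ and $x_{\pm j}=\pm2^{j-1}\lambda$ for $j\ge1$. Let $\chi_j$ be the piecewise linear function equal to $1$ at $x_j$ and $0$ at the other nodes. Then

$$\sum_j\chi_j(x)=1,\qquad\sum_jx_j\chi_j(x)=x,\qquad\sum_jx_j^2\chi_j(x)\le\lambda^2+2x^2.$$

The last sum is the linear interpolant of $x^2$. It is at most $\lambda^2$ for $|x|\le\lambda$ and at most $\frac54x^2$ elsewhere. For $j\ne0$ we also have $\|\chi_j\|_{\rm Lip}\le2/|x_j|$.

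Put $p_j(t)=P_t(\chi_j\circ X)\ge0$. Only finitely many $p_j$ are nonzero, since $f$ is bounded. By (3), $\|p_j^{(k)}\|_{L^1}\le2E/|x_j|$ for $j\ne0$. Since $\sum_jp_j=1$ and $\sum_{j\ne0}2/|x_j|=8/\lambda$, (7) yields

$$\sum_{j\ne0}M(p_j)\le c_k(1+8E/\lambda)\le9c_k.$$

Moreover, $\sum_jx_j^2p_j(\tau)\le\lambda^2+2\sigma_\tau(f)^2\le3\lambda^2$. By (8) and Cauchy–Schwarz,

$$|\partial_\tau P_\tau f|=\Big|\sum_{j\ne0}x_jp_j'(\tau)\Big|\le w\Big(2\sum_{j\ne0}M(p_j)\Big)^{1/2}\Big(\sum_jx_j^2p_j(\tau)\Big)^{1/2}\le\sqrt{54c_k}\,w\lambda .$$

Finally, (7) gives $|\partial_\tau r_\tau|\le c_k(1+E)\le c_kw\lambda$. Take $A_k=c_k+\sqrt{54c_k}$. ∎

### A.5 Proof of Theorem 5.5

Applying (4) in both orders and summing gives $\mathrm{Len}(J)\le H\,\mathrm{PL}(J)$. In particular, $\mathrm{Len}(J)$ is continuous in the endpoints of $J$.

*Integrating a speed limit.* Let $\alpha,\beta\ge0$ be continuous on the interior of $I$. Suppose that there, for every admissible $f$,

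$$|\partial_\tau T_\tau f|\le\alpha(\tau)\sigma_\tau(f)+\beta(\tau).$$

We claim that every interval $J\subseteq I$ satisfies

$$\mathrm{Len}(J)\le H\int_J(\sqrt B\,\alpha+\beta). \tag{9}$$

By continuity, we may assume that $J$ is compact and lies in the interior of $I$. Take $\tau,\tau'\in J$, let $K$ be the interval between them, and use the notation of Lemma 5.1. By Taylor's formula and (3),

$$|T_{\tau'}f-T_\tau f|\le|K|\big(\alpha(\tau)\sigma_\tau(f)+\beta(\tau)+\mathrm{Curv}(K)\big).$$

Lemmas 5.1 and 5.2 then give

$$Q^\star_{\tau'}-Q^\star_\tau\le H|K|\Big(\alpha(\tau)\sqrt{B(1+\mathrm{PL}(K))}+\beta(\tau)+\mathrm{Curv}(K)\Big).$$

The same holds with $\tau$ and $\tau'$ exchanged. The functions $\alpha,\beta$ are uniformly continuous on $J$, and $\mathrm{PL}(K)$ and $\mathrm{Curv}(K)$ tend to zero uniformly as $|K|\to0$. Hence, uniformly on $J$,

$$\|Q^\star_{\tau'}-Q^\star_\tau\|_\infty\le H|K|\big(\sqrt B\,\alpha(\tau)+\beta(\tau)+o(1)\big).$$

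Refining a partition cannot decrease the sum in Definition 4.2. Passing to Riemann sums proves (9).

*(a)* By Lemma 5.3, we may apply (9) with $\alpha=w_I$ and $\beta=\frac12w_I+\mathrm{Curv}(I)$.

*(b)* Split $I$ into $n$ equal intervals, and apply (a) to each with that interval as both $I$ and $J$. Summing gives

$$\mathrm{Len}(I)\le H\big(\pi\Lambda n+|I|\,\mathrm{Curv}(I)/n\big).$$

Put $x=\sqrt{|I|\,\mathrm{Curv}(I)/(\pi\Lambda)}$ and $n=\lfloor x\rfloor+1$. The right side is then at most $H\pi\Lambda(1+2x)$.

*(c)* For $k=2$, use (b) and $\Lambda\le\frac32\sqrt B$. For $k\ge3$, put $E=|I|^{k-1}D_k(I)$. Lemma 5.4 and (9), applied on $n$ equal pieces, give

$$\mathrm{Len}(I)\le\pi A_kH\big(2n\sqrt B+E/n^{k-1}\big).$$

With $x=(E/\sqrt B)^{1/k}$ and $n=\lfloor x\rfloor+1$, this is at most $\pi A_kH\sqrt B\,(2+3x)$. ∎

### A.6 Proof of Theorem 6.1

The upper bound follows from Theorem 5.5.

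For the lower bound, let $\theta\in(0,1]$. Let $p:[0,1]\to[0,1]$ be a smooth function consisting of $n$ monotone sweeps of the whole interval. We construct a path with span bound $B$ such that

$$\mathrm{Len}\ge\frac{\theta nH\sqrt B}{60},\qquad D_k\le\theta\sqrt B\int_0^1|p^{(k)}|\quad\text{for all }k\ge1. \tag{10}$$

If $B<2$, a single state with reward $\theta p(\tau)$ suffices. Assume from now on that $B\ge2$, and put $N=\lfloor B/2\rfloor$. Then $N\ge B/4$ and $\gamma^N\ge1-N/H\ge\frac12$.

*Construction.* There is one action. The states are pairs $(j,\ell)$ with $0\le j<2N$ and $0\le\ell\le\min\{j,N\}$. Write $o=(0,0)$ and $g(\ell)=\frac12\big(1+\cos(\ell/\sqrt N)\big)$.

- If $j<N$, the reward is $0$. The next state is $(j+1,\ell+1)$ with probability $p(\tau)$, and $(j+1,\ell)$ otherwise.
- If $j\ge N$, the reward is $\theta g(\ell)$. The next state is $(j+1,\ell)$, except that the last layer returns to $o$.

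States in different layers are at distance $1$. Within a layer, the distance is $\min\{1,|\ell-\ell'|/(4\sqrt N)\}$.

*Span and budgets.* Let $R(j,\ell)\in[0,\theta N]$ be the expected discounted reward collected before the next return to $o$. Then

$$V^\star(j,\ell)=R(j,\ell)+\gamma^{2N-j}V^\star(o),\qquad(1-\gamma^{2N})V^\star(o)=R(o).$$

Thus $|V^\star-V^\star(o)|\le\theta N$, and the span is at most $2\theta N\le B$.

Using the same coin tosses from two states of one layer gives

$$|R(j,\ell)-R(j,\ell')|\le\theta N\,\frac{|\ell-\ell'|}{2\sqrt N}.$$

Together with the span bound, this shows that $L_s=2\theta N$ is valid. The two successors of a state with $j<N$ are at distance $1/(4\sqrt N)$. Hence $D_k=\frac12\theta\sqrt N\int|p^{(k)}|$, which satisfies (10).

*Length.* Summing over cycles gives

$$V^\star_\tau(o)=\theta H\frac{\gamma^N}{1+\gamma^N}\,G(p(\tau)),$$

where

$$G(q)=\mathbb E\,g(\mathrm{Bin}(N,q))=\tfrac12\big(1+\operatorname{Re}z(q)^N\big),\qquad z(q)=1-q+qe^{\mathrm i/\sqrt N}.$$

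We have $|z(q)|\ge\cos\frac1{2\sqrt N}\ge1-\frac1{8N}$, so $|z(q)|^N\ge\frac78$. As $q$ goes from $0$ to $1$, the argument of $z(q)^N$ increases from $0$ to $\sqrt N$.

- If $\sqrt N\ge\pi$, the variation of $G$ is at least $\frac78\lfloor\sqrt N/\pi\rfloor\ge\sqrt N/10$.
- If $\sqrt N<\pi$, it is at least $G(0)-G(1)=\sin^2(\sqrt N/2)\ge N/\pi^2\ge\sqrt N/10$.

Since $\gamma^N/(1+\gamma^N)\ge\frac13$, the variation of $V^\star_\tau(o)$ is at least $\theta nH\sqrt N/30$. This proves (10).

*Choice of parameters.* Put

$$y=\frac{\Psi}{H\sqrt B}=\min\Big\{\frac{b_1}{\sqrt B},\ 1+\min_{2\le k\le m}\Big(\frac{b_k}{\sqrt B}\Big)^{1/k}\Big\}.$$

The case $y=0$ is trivial.

If $0<y\le5$, take $p(\tau)=\tau$ and $\theta=y/5$. Then $D_1\le b_1$, all higher $D_k$ vanish, and $\mathrm{Len}\ge\Psi/300$.

If $y>5$, take $\theta=1$, $n=\lfloor y/5\rfloor\ge y/10$ and $p(\tau)=\frac12(1-\cos\pi n\tau)$. Since $\pi n\le y-1$, we get $D_k\le\sqrt B(\pi n)^k\le b_k$ for $1\le k\le m$. Also $\mathrm{Len}\ge\Psi/600$. ∎

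### A.7 Proof of Theorem 6.2

Fix $\epsilon\in(0,\frac12)$. Constants in $O(\cdot)$ depend only on $\epsilon$. Write $y(x)=\min\{x,1-x\}$ and $w=w_{[0,1]}$. Finite MDPs carry the discrete metric, with $L_s=B=H$.

**Upper bound.** We replace the quadratic potential behind Lemma 5.2 by a sharper one. Put $W(x)=\sqrt{(y(x)^2+\epsilon^2)/2}$, and define $U$ on $[0,1]$ by

$$U''=-\frac1{2W},\qquad U'(\tfrac12)=0,\qquad U(\tfrac12)=W(\tfrac12).$$

Then $U''$ is Lipschitz, $U''\le-1$, and $\max U=W(\frac12)$.

On $[0,\frac12]$ we have $U'\ge0$ and $(U-xU')'=x/(2W)=W'$. Hence $U-xU'=W$ there. By symmetry about $\frac12$,

$$U(x)+(q-x)U'(x)\ge W(x)\qquad\text{for all }x,q\in[0,1]. \tag{11}$$

Take $\tau,\tau'\in[\epsilon,1-\epsilon]$ so close that $\eta\le H^{-1/2}$ in Lemma 5.1. With $f$ and $\mu$ as in that lemma, put $F=f/H$. Define the following functions of $(s,a)$:

$$v_0=P_0F,\qquad v_1=P_1F,\qquad m=P_\tau F,\qquad z=|v_1-v_0|/w(\tau).$$

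The distribution with weights $1-\tau$ and $\tau$ at $v_0$ and $v_1$ has mean $m$ and variance $z^2$. Also $|v_i-m|=O(z)$. Jensen's inequality and Taylor's formula give

$$P_\tau U(F)\le(1-\tau)U(v_0)+\tau U(v_1)\le U(m)-\max\Big\{\frac{z^2}2,\ \frac{z^2}{4W(m)}-O(z^3)\Big\}.$$

Use the first entry of the maximum when $z\ge2/\sqrt H$. Otherwise use the second, together with $z/\sqrt H-z^2/(4W)\le W/H$. In both cases,

$$\frac z{\sqrt H}\le U(m)-P_\tau U(F)+\frac{W(m)}H+O(H^{-3/2}). \tag{12}$$

At a pair $(s,\mu(s))$, (5) gives $F(s)=m+(q-m)/H$ for some $q\in[-\eta,1+\eta]$. By Taylor's formula and (11),

$$U(F(s))-\gamma U(m)\ge\frac{W(m)}H-O(H^{-3/2}).$$

Multiply (12) by $\gamma$ and combine. At such pairs,

$$\frac{\gamma z}{\sqrt H}\le U(F(s))-\gamma P_\tau U(F)+O(H^{-3/2}).$$

Sum along the chain with weights $\gamma^t$ for $t\ge1$. The terms in $U$ telescope in expectation to at most $\max U$. Since $z\le1$ at $t=0$,

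$$\mathcal R^\mu_\tau(\gamma z)\le\sqrt H\,W(\tfrac12)+O(1).$$

On a straight path, $|T_{\tau'}f-T_\tau f|\le|\tau'-\tau|\,(1+\gamma Hw(\tau)z)$. So (4) yields

$$Q^\star_{\tau'}-Q^\star_\tau\le|\tau'-\tau|\big(H^{3/2}W(\tfrac12)w(\tau)+O(H)\big).$$

Exchange $\tau$ and $\tau'$, and pass to Riemann sums as in A.5. Bound the two end intervals by Theorem 5.5(a), using $\int_0^\epsilon w=2\arcsin\sqrt\epsilon$. This gives

$$\limsup_{\gamma\to1}H^{-3/2}\mathsf L(\gamma)\le\pi\sqrt{\tfrac18+\tfrac{\epsilon^2}2}+4\arcsin\sqrt\epsilon .$$

Letting $\epsilon\to0$ proves the upper bound.

**Lower bound.** We first use an infinite state set. There is one action, and the states are $(p,x)\in[\epsilon,1-\epsilon]\times(0,1)$. The reward is $r(x)=\mathbf 1\{x>\frac12\}$. The label $p$ never changes, and $x$ moves to

$$x'=x+\frac{x-r(x)}{\gamma H}+\sqrt{\frac2H}\;y(x)\,w(p)\,(\xi-p),\qquad\xi\sim\mathrm{Bernoulli}(\tau).$$

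Since $|x-r(x)|=y(x)$, we have $|x'-x|=O(y(x)/\sqrt H)$. So $x'\in(0,1)$ for large $H$.

The path is straight and each state has two successors. The map $\tau\mapsto V_\tau=(\mathrm{Id}-\gamma P_\tau)^{-1}r$ is continuously differentiable in the Banach space of bounded functions. Thus

$$\mathrm{Len}=\int_0^1\|\partial_\tau V_\tau\|_\infty\,d\tau,\qquad\partial_\tau V_\tau=\gamma(\mathrm{Id}-\gamma P_\tau)^{-1}(P_1-P_0)V_\tau .$$

Fix $\tau\in[\epsilon,1-\epsilon]$ and consider the states with label $p=\tau$. There $r(x)+\gamma H\,\mathbb Ex'=Hx$, so $V_\tau(\tau,x)=Hx$. Starting from $x_0=\frac12$, we obtain

$$\|\partial_\tau V_\tau\|_\infty\ge\gamma\sqrt{2H}\,w(\tau)\sum_{t\ge0}\gamma^t\,\mathbb E\,y(x_t). \tag{13}$$

To evaluate the sum, put $\psi=y\,(1-\log(2y))$. This function is bounded and $C^2$ on $(0,1)$, with

$$\psi(\tfrac12)=\tfrac12,\qquad(x-r)\psi'=\psi-y,\qquad\psi''=-1/y.$$

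Between $x$ and $x'$, the second derivative equals $-(1+O(H^{-1/2}))/y(x)$. Also $\mathbb E(x'-x)^2=y(x)^2\big(2/H+O(H^{-2})\big)$. Taylor's formula gives, uniformly in $x$,

$$\mathbb E\psi(x')=\psi+\frac{\psi-y}{\gamma H}-\frac yH+O(H^{-3/2}).$$

Hence

$$\psi(x)-\gamma\,\mathbb E\psi(x')=\frac{2y(x)}H+O(H^{-3/2}).$$

Summing along the chain with weights $\gamma^t$ gives $\sum_t\gamma^t\mathbb E\,y(x_t)=H/4+O(\sqrt H)$. By (13),

$$\mathrm{Len}\ge\frac{H^{3/2}}{\sqrt8}\int_\epsilon^{1-\epsilon}w\;-\;O(H).$$

It remains to pass to finite MDPs. Approximate $\mathrm{Len}$ by a finite partition, and for each increment choose a state that nearly attains the supremum norm. Keep the finitely many states reachable from these in at most $n$ steps. Redirect every transition that leaves this set to an absorbing state with reward $0$.

The new path is straight and finite. Its values at the chosen states differ from the old ones by at most $\gamma^nH$, uniformly in $\tau$. Letting $n\to\infty$ shows that $\mathsf L(\gamma)$ is at least the length above. Now let $\gamma\to1$ and then $\epsilon\to0$. ∎

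### A.8 Proofs of Corollaries 7.1 and 7.2

For Corollary 7.1, we have $\mathrm{Curv}=0$ and $\int_{t_i}^{t_{i+1}}w_{[0,1]}=\pi/n$. Theorem 5.5(a) gives the claim.

For Corollary 7.2, the triangle inequality gives

$$e_{t+1}\le\rho e_t+\zeta_t+\mathbb E\|Q^\star_{\tau_{t+1}}-Q^\star_{\tau_t}\|_\infty .$$

The schedule is monotone, so the increments of $Q^\star$ sum to at most $\mathrm{Len}\le\Gamma$ on every sample path. Summing over $t<T$ and rearranging proves the first bound.

Since $\mu_t$ is greedy for $Q_t$, every state satisfies

$$V^\star_{\tau_t}(s)-Q^\star_{\tau_t}(s,\mu_t(s))\le2\|Q_t-Q^\star_{\tau_t}\|_\infty.$$

Summing this with discount along a trajectory of $\mu_t$ gives $V^\star_{\tau_t}-V^{\mu_t}_{\tau_t}\le2H\|Q_t-Q^\star_{\tau_t}\|_\infty$. Taking expectations and summing over $t$ proves the second bound. ∎
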